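# The Price of Adaptivity in Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisficing learner is given an aspiration level and incurs regret only by pulling arms whose means lie below it. When some arm exceeds the level, regret can stay bounded over an infinite horizon, but the known upper and lower bounds on this constant are far apart. We study $K$ Gaussian arms. We first determine, on every instance and up to universal constants, the optimal regret of a learner that knows the means up to a permutation. The answer is a minimum, over target margins, of the regret incurred while searching for an arm with that margin. We then show that no single policy approaches this benchmark: every policy loses a factor of order $K$ on some instance. Finally, we give a policy that needs no knowledge of the instance and pays only an additive term, the square root of a search time, and a factor $\log K$. The factor is optimal, and neither exponent in the additive term can be lowered.

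## 1. Introduction

In a stochastic bandit, a learner that seeks the best arm must keep exploring forever, and its regret grows logarithmically. A known reference value changes this. Lai and Robbins (1984) obtained bounded regret from a value that separates the largest mean from the others. Bubeck, Perchet, and Rigollet (2013) identified the exact dependence of such bounded regret on the parameters as a main open problem. They gave finite-time bounds when the optimal mean and a lower bound on the gaps are known; see also Bubeck and Liu (2013) and Garivier, Ménard, and Stoltz (2019).

Satisficing bandits allow the reference value to be arbitrary. Any number of arms may exceed it, by any margins, and a pull is charged only its shortfall $\Delta_i$ below the level. Let $\gamma>0$ be the margin of the best arm. Michel, Hajiabolhassan, and Ortner (2023) bound the regret by a constant times $\sum_{i:\Delta_i>0}(1/\Delta_i+\Delta_i/\gamma^2)$. Feng, Ma, and Zhu (2025) obtain $K/\gamma$ up to logarithmic factors, with a lower bound of order $1/\gamma$ for two arms. Both upper bounds charge at least $1/\gamma$ for each unsatisfactory arm, and neither benefits from several satisfactory ones.

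The difficulty is that the learner must decide what to look for. Arms with large margins are easy to recognize but may be rare. Arms with small margins may be common but take long to recognize. We therefore ask two questions. *What is the smallest satisficing regret on a given instance* (Question 1)? *How close can one policy come to it without knowing the instance* (Question 2)?

*The optimal regret has an explicit formula.* For each target margin $2^{-s}$ we define a search cost $V_s$. We prove that the optimal regret is of order $\min_sV_s$ on every instance.

*No policy attains this optimum everywhere.* Every policy exceeds it by a factor of order $K$ on some instance. The reason is that, after $t$ pulls, a learner knows its own regret only to within about $\sqrt t$.

*Paying for this uncertainty is enough.* Let $W_s^2$ be the time that a search for margin $2^{-s}$ spends on arms it cannot rule out. One policy has regret $O(\log K)\min_s(V_s+W_s)$. This is always $O(K\log K/\gamma)$ and can be much smaller. For example, suppose that one arm has margin $\gamma$ and the others have shortfall $\gamma/\sqrt K$. The earlier bounds are then at least of order $K/\gamma$, whereas ours is $O(\sqrt K\log K/\gamma)$.

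*Both costs of adaptation are necessary.* The best ratio attainable against $\min_s(V_s+W_s)$ is $\Theta(\log K)$. Lowering either exponent in the definition of $W_s$ makes the best ratio polynomial in $K$.

Several ingredients have precedents. The cost $V_s$ contains an entropy of the kind introduced for best-arm identification by Chen and Li (2016) and studied by Chen, Li, and Qiao (2017). Their conjecture was resolved by Aronow, Kallus, and Lopatto (2026) and Yao, Zhao, and Zhou (2026). Those results count the samples needed to certify a unique best arm. Here nothing is certified, satisfactory arms are free, and the lower bound applies to policies tailored to the instance.

The trade-off between margin and frequency appears, for sample counts, in Jamieson, Haas, and Recht (2016) and Katz-Samuels and Jamieson (2020). Sample counts are observable, so the term $W_s$ does not arise there. Our lower bound uses truncated swaps of arms, following Simchowitz, Jamieson, and Recht (2017), and adds error probabilities across scales, following Farrell (1964). The factor $\log K$ parallels the cost of universal restarts in Luby, Sinclair, and Zuckerman (1993).

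Section 2 sets up the problem and states the instance-wise lower bound. Section 3 attains it. Section 4 develops the adaptive policy, Section 5 proves the limits of adaptation, and Section 6 concludes. The longer proofs are in the E-Companion.

## 2. Problem Formulation and Preliminaries

There are $K\ge2$ arms, and pulls of arm $i$ return independent $\mathcal N(\mu_i,1)$ rewards. We take the aspiration level to be $0$. Arm $i$ is *good* if $\mu_i\ge0$ and *bad* otherwise, and $\Delta_i=\max\{-\mu_i,0\}$. An *instance* is a vector $\mu\in[-1,1]^K$ with at least one good and one bad arm. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Logarithms are natural unless a base is shown.

A policy $\pi$ is a nonanticipating, possibly randomized rule that pulls one arm per round forever. Let $N_i$ be the total number of pulls of arm $i$. The satisficing regret is
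$$R^\pi(\mu)=\sum_{i\text{ bad}}\Delta_i\,\mathbb E N_i .$$
To exclude lucky guesses of a label, we average the regret over all relabelings of the arms. Equivalently, every policy begins by relabeling the arms uniformly at random. We call this property *symmetry*. Our own procedures draw arms uniformly, so their guarantees hold for each labeling. The benchmark $R^*(\mu)=\inf_\pi R^\pi(\mu)$ lets the policy know the means up to a permutation.

The *scale* of a bad arm is the integer $r_i\ge0$ with $2^{-r_i-1}<\Delta_i\le2^{-r_i}$. For a good arm, $r_i=\infty$. For $s\in\{0,1,\dots,\infty\}$ and integers $0\le r\le s$, define
$$h_{s,r}=4^r\sum_{i:\ r_i\wedge s=r}\Delta_i,\qquad H_s=\sum_rh_{s,r},\qquad \mathcal E_s=\sum_{r:\,h_{s,r}>0}h_{s,r}\log\frac{eH_s}{h_{s,r}} .$$
Thus $H_s$ is of order $\sum_{i\text{ bad}}\Delta_i/(\Delta_i+2^{-s})^2$, where $2^{-\infty}=0$. The ratio $\mathcal E_s/H_s$ is one plus the entropy of this cost across scales. Gibbs' inequality gives
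$$\sum_{r:\,h_{s,r}>0} h_{s,r}x_r\ge\mathcal E_s\quad\text{whenever}\quad\sum_{r:\,h_{s,r}>0}e^{-x_r}\le 1/e, \tag{2.1}$$
with equality for $x_r^*=\log(eH_s/h_{s,r})$.

Let $G_s=\#\{i:\mu_i\ge2^{-s}\}$ and $Z_s=\#\{i:\mu_i\ge-2^{-s}\}$. Define
$$V_s=\frac{\mathcal E_s}{G_s},\qquad W_s=2^s\sqrt{\frac{Z_s}{G_s}},\qquad V=\min_{s\le\infty}V_s,\qquad \Gamma=\min_{s<\infty}(V_s+W_s),$$
where $V_s=W_s=\infty$ if $G_s=0$. Note that $W_s\ge2^s$, and that $\Gamma$ is finite exactly when some mean is positive.

**Theorem 1 (Instance-Wise Lower Bound).** *For every policy and every instance, $R^\pi(\mu)\ge cV$.*

A policy with finite regret pulls some good arm infinitely often. It can reach such an arm only by giving comparable attention, scale by scale, to the bad arms that resemble it. The proof, in Section EC.1, adds these costs without losing a factor for the number of scales.

## 3. A Screen-and-Hold Procedure and Its Analysis

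### 3.1. The Procedure

Fix $s$. A *schedule* is a sequence of real numbers $(x_r)_{0\le r\le s}$ with $\sum_re^{-x_r}\le1/e$. In particular, each $x_r\ge1$.

> **Procedure 1: Trial$(s,x)$**
>
> 1. Draw an arm uniformly at random.
> 2. *Screening.* For stages $r=0,\dots,s$, pull the arm $n_r=\lceil32\cdot4^rx_r\rceil$ times. Abandon it if the average of these $n_r$ rewards is below $-2^{-r}$.
> 3. *Holding* (when $s<\infty$). Keep pulling the arm. Abandon it at the first $n>48\cdot4^s$ at which the average of the $n$ holding rewards is at most $2^{-s-1}$.

A trial ends when its arm is abandoned. Otherwise it continues forever.

### 3.2. Boundary-Crossing Analysis

Holding is governed by last exit times. We use a standard bound in the form stated by Li, Wan, and Hong (2025, Lemma 3). If $\bar\xi(n)$ is the running average of i.i.d. standard normal variables, then for $\beta>0$ and integers $n_0\ge1$,
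$$\Pr\{\bar\xi(n)\le-\beta\text{ for some }n>n_0\}\le2e^{-n_0\beta^2/2}. \tag{3.1}$$
The next two lemmas are proved in Section EC.2.

**Lemma 1 (One Trial).** *Fix a schedule and suppose that arm $i$ is drawn.*

*(a) The trial enters stage $r$ with probability at most $a_{ir}:=\min\{1,e^{16-4^r\Delta_i^2}\}$. If $r\le r_i\wedge s$, this probability is at least $1/2$.*

*(b) If $\mu_i\ge2^{-s}$, the arm is abandoned with probability at most $0.03$. It is abandoned in stage $r$ with probability at most $e^{-4^r\mu_i^2}$, and during holding with probability at most $2e^{-4^s\mu_i^2}$.*

*(c) If the arm is bad and holding begins, the expected length of holding is at most $C4^s$.*

**Lemma 2 (An Inexpensive Schedule).** *For every instance and every $s$, some schedule $y$ satisfies $\sum_ry_r4^r\sum_i\Delta_ia_{ir}\le C\mathcal E_s$.*

**Theorem 2 (Optimal Satisficing Regret).** *On every instance, $cV\le R^*(\mu)\le CV$.*

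*Proof.* Choose $s$ with $V_s=V$ and repeat Trial$(s,y)$ independently. By Lemma 1(a),(c) and Lemma 2, each trial has expected regret at most $C\mathcal E_s/K$. By Lemma 1(b), each continues forever with probability at least $0.97\,G_s/K$. The expected number of trials is therefore at most $K/(0.97\,G_s)$. The lower bound is Theorem 1. ∎

This answers Question 1. The procedure needs the right margin and schedule, which we next learn from the rewards.

## 4. Adaptation to an Unknown Instance

### 4.1. Procedure Design

We search for several margins in turn and give each search a regret budget $b$. Since regret is not observed, we monitor cumulative reward instead. We also limit screening to $b^2$ pulls, so that the noise in this measurement is of order $b$. Stages that have lost more reward receive shorter tests.

> **Procedure 2: Budgeted Margin Search (BMS)**
>
> For epochs $j=0,1,2,\dots$ and for $s=0,\dots,j$, call Search$(s,b_{j,s})$ with $b_{j,s}=\min\{2^j,\sqrt{K2^{s+j}}\}$.
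>
> **Search$(s,b)$.** Let $D_r\ge0$ be the running maximum of minus the sum of all stage-$r$ rewards collected in this call, with $D_r=0$ initially.
>
> - Repeatedly run Trial$(s,x)$. At the start of each trial, set
> $$x_r=\log\frac{3e}{2^{r-s}+D_r/b}.$$
> - Before each trial and each screening pull, *return* if $\sum_rD_r>b$ or if this call has made at least $b^2$ screening pulls. Holding pulls are neither counted nor interrupted.

A trial starts only when $\sum_rD_r\le b$, so $x$ is always a schedule. Also $x_r\le3+s-r$. Hence
$$n_r\le\bar n_r:=33\cdot4^r(3+s-r),\qquad \sum_{r'\le r}n_{r'}\le C\bar n_r\le C4^s. \tag{4.1}$$

### 4.2. Properties of the Procedure

Good arms with small margins earn positive rewards, and these can hide the losses from bad arms. We measure this effect by
$$M_s=\sum_{i\text{ good}}\min\{4^s\mu_i,\,2^s\}.$$
If such arms were numerous, a search for a smaller margin would be cheap. The minimality in the definition of $\Gamma$ therefore limits how much they can hide. The following lemmas assume $\Gamma<\infty$ and are proved in Section EC.3.

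**Lemma 3 (Hidden Losses).** *For every finite $s$ and $\varepsilon\in(0,1]$, we have $M_s\le8\varepsilon\,\mathcal E_s+10\cdot4^sZ_s/(\varepsilon\Gamma)$.*

**Lemma 4 (Cost of a Call).** *If $b\ge2^s$, the expected regret of Search$(s,b)$ is at most $C(b+b^2/\Gamma)$.*

**Lemma 5 (Success at the Best Margin).** *There is a universal $C_1$ with the following property. If $V_s+W_s=\Gamma$ and $b\ge C_1\Gamma$, then Search$(s,b)$ returns with probability at most $1/10$.*

**Theorem 3 (Adaptive Upper Bound).** *On every instance with a positive mean,*
$$R^{\rm BMS}(\mu)\le C\log K\cdot\min_{s<\infty}(V_s+W_s).$$

*Proof.* We have $2^s\le b_{j,s}\le2^j$. At most $1+\log_2K$ values of $s$ satisfy $K2^s\ge2^j$, and the other budgets decrease geometrically as $s$ decreases. Thus $\sum_sb_{j,s}\le C2^j\log K$. By Lemma 4, the expected regret of epoch $j$, given that it is reached, is at most $C2^j(1+2^j/\Gamma)\log K$.

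Let $s$ attain $\Gamma$. Since $h_{s,r}\le K2^r$, inequality (2.1) with $x_r=2+s-r$ gives $\mathcal E_s\le CK2^s$. Hence $2^s\le\Gamma\le CK2^s$. There is therefore a universal $C_2$ such that $2^j\ge C_2\Gamma$ implies $j\ge s$ and $b_{j,s}\ge C_1\Gamma$.

By Lemma 5, each such epoch is completed with conditional probability at most $1/10$. The regret bound grows by a factor of at most $4$ per epoch. Summing over the epochs gives $C\Gamma\log K$. ∎

## 5. Limits of Adaptation

This section shows that $W_s$ and $\log K$ are both needed. The two theorems are proved in Section EC.4.

### 5.1. The Square-Root Term

The first result assumes only that the policy does reasonably well when some arms have mean $1$. Since $V_0\le K/G_0$ and $W_0\le K/G_0$, this holds for any policy that competes with $V$ or $\Gamma$.

**Theorem 4 (Necessity of the Square-Root Term).** *Let $K\ge800$ be even and let $A\ge1$. Suppose that $R^\pi(\mu)\le AK/G_0$ on all instances. Let $s\ge1$ and $1\le k\le K/2$ be integers such that $W:=2^s\sqrt{K/(2k)}\ge800^2A$. Then some instance satisfies*
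$$G_s=k,\qquad Z_s=K/2,\qquad W_s=W,\qquad V_s\le2K/k,\qquad R^\pi(\mu)\ge c\min\{K,\,W/A\}.$$

**Corollary 1 (Polynomial Losses).** *Let $K\ge800$ be even and let $A\ge1$.*

*(a) If $R^\pi\le AV$ on all instances, then $A\ge cK$.*

*(b) Let $0\le p\le1$ and $0\le q\le1/2$. If $R^\pi\le A\{V_s+2^{ps}(Z_s/G_s)^q\}$ for all instances and all finite $s$ with $G_s\ge1$, then $A\ge cK^{\max\{(1-p)/2,\,(1-2q)/6\}}$.*

*Proof.* For (a), apply Theorem 4 with $k=K/2$ and $s$ large. Then $V\le4$ and $R^\pi\ge cK$.

For (b), the case $s=0$ gives the hypothesis of Theorem 4 with $2A$ in place of $A$. Consider a pair $(s,k)$ with $W$ of order $K$. If $W<2\cdot800^2A$, then $A\ge cK$ and we are done. Otherwise,
$$cK/A\le A\{2K/k+2^{ps}(K/k)^q\}.$$
Taking $k=K/2$ and $2^s\asymp K$ gives $A^2\ge cK^{1-p}$. Taking $k\asymp K^{1/3}$ and $2^s\asymp K^{2/3}$ gives $A^2\ge cK^{(1-2q)/3}$. ∎

### 5.2. The Logarithmic Factor

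**Theorem 5 (Necessity of the Logarithm).** *For all sufficiently large $K$ and every policy $\pi$, there are an instance and a finite $s$ with $G_s\ge1$ such that*
$$R^\pi(\mu)\ge c\log K\cdot(V_s+K^{3/10}W_s).$$

The logarithm thus persists even if the coefficient of $W_s$ may be as large as $K^{3/10}$. Theorems 3 and 5 answer Question 2:
$$\inf_\pi\ \sup_{\mu:\,\Gamma(\mu)<\infty}\ \frac{R^\pi(\mu)}{\Gamma(\mu)}=\Theta(\log K).$$

## 6. Conclusion

A learner that knows the means up to a permutation has satisficing regret of order $\min_sV_s$. A learner without this knowledge cannot compete with that benchmark. It can compete with $\min_s(V_s+W_s)$, and the optimal ratio is $\Theta(\log K)$.

The lower bounds of Section 5 concern guarantees that hold over all instances. They do not assert that BMS is the best policy on each one. For policies with the optimal ratio, they also leave the best coefficient of $W_s$ between orders $1/\log K$ and $\log K$. Another open direction is to combine Theorem 3 with ordinary regret guarantees when no arm exceeds the level.

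## References

Aronow PM, Kallus N, Lopatto P (2026) A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Bubeck S, Liu CY (2013) Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*.

Bubeck S, Perchet V, Rigollet P (2013) Bounded regret in stochastic multi-armed bandits. *COLT*.

Chen L, Li J (2016) Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*.

Chen L, Li J, Qiao M (2017) Towards instance optimal bounds for best arm identification. *COLT*.

Farrell RH (1964) Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.

Feng Q, Ma T, Zhu R (2025) Satisficing regret minimization in bandits. *ICLR*.

Garivier A, Ménard P, Stoltz G (2019) Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44.

Jamieson K, Haas D, Recht B (2016) The power of adaptivity in identifying statistical alternatives. *NeurIPS*.

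Katz-Samuels J, Jamieson K (2020) The true sample complexity of identifying good arms. *AISTATS*.

Lai TL, Robbins H (1984) Asymptotically optimal allocation of treatments in sequential experiments. In *Design of Experiments: Ranking and Selection*, 127–142.

Li Z, Wan Y, Hong LJ (2025) Sequential additivity in distributionally robust ranking and selection. arXiv:2509.06147.

Luby M, Sinclair A, Zuckerman D (1993) Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.* 47.

Michel T, Hajiabolhassan H, Ortner R (2023) Regret bounds for satisficing in multi-armed bandit problems. *Trans. Mach. Learn. Res.*

Simchowitz M, Jamieson K, Recht B (2017) The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*.

Yao J, Zhao J, Zhou X (2026) Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

---

# E-Companion

## EC.1. Technical Supplement to Section 2

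### EC.1.1. Preliminaries

Represent the rewards of arm $a$ as the unit increments of $S_a(t)=\mu_at+B_a(t)$, where the $B_a$ are independent Brownian motions. Define
$$\zeta_{a,r}=4^r\wedge\inf\{t:|S_a(t)|\ge2^r\}.$$
Arm $a$ *exits box $r$* if $N_a\ge\zeta_{a,r}$. Let $u_r(a)$ be the probability of this event. It is nonincreasing in $r$.

An exit occurs exactly when the policy requests pull number $\lceil\zeta_{a,r}\rceil$ of arm $a$. The event is therefore determined by the policy's random seed, the other arms' paths, and $S_a$ stopped at $\zeta_{a,r}$.

The likelihood ratio of drift $\theta$ to drift $0$ at time $t$ is $\exp(\theta S_a(t)-\theta^2t/2)$. For $|\theta|\le2^{1-r}$ and $t\le\zeta_{a,r}$, it lies in $[e^{-4},e^2]$. Consequently,
$$\text{up to time }\zeta_{a,r},\text{ any two drifts in }[-2^{1-r},2^{1-r}]\text{ have likelihood ratio in }[e^{-6},e^6]. \tag{EC.1}$$

**Lemma 6 (Swapping).** *Suppose that the paths are independent under a law $Q$. Suppose also that the paths of arms $a$ and $a'$, stopped on leaving box $r$, have laws whose density ratio lies in $[1/\kappa,\kappa]$. Then*
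$$Q\{a'\text{ exits box }r\}\le(1+\kappa^2)\,Q\{a\text{ exits box }r\}.$$

*Proof.* Let $F_a$ be the event that $a$ exits and is the first of the two arms to do so. Define $F_{a'}$ likewise. These events depend on the two paths only through their stopped versions. Let $Q'$ interchange the laws of the two arms. Symmetry gives $Q(F_{a'})=Q'(F_a)\le\kappa^2Q(F_a)$. If $a'$ exits, then $F_a$ or $F_{a'}$ occurs. ∎

**Lemma 7 (Cost of Exits).** *For a bad arm $a$ and an integer $d\ge0$,*
$$\sum_{r\le r_a}4^ru_r(a)\le27\,\mathbb EN_a,\qquad u_{r_a+d}(a)\le20\cdot2^{-d}4^{-r_a}\,\mathbb EN_a .$$
*This also holds for a run truncated after a fixed number of pulls, whether or not a good arm exists.*

*Proof.* Given the seed and the other paths, $N_a$ is a stopping time for $B_a$. Put $B^*=\sup_{t\le N_a}|B_a(t)|$ and $\Theta=N_a+(B^*)^2$. Doob's inequality gives $\mathbb E\Theta\le5\,\mathbb EN_a$.

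Let $r\le r_a$. An exit from box $r+d$ implies $N_a\ge4^{r+d}$, or $2^{-r}N_a\ge2^{r+d-1}$, or $B^*\ge2^{r+d-1}$. In each case $\Theta\ge2^d4^{r-1}$. Markov's inequality gives the second claim. The first follows from the case $d=0$ and $\sum_r4^r\mathbf 1\{4^r\le4\Theta\}\le16\Theta/3$. ∎

### EC.1.2. Proof of Theorem 1

Assume that $R:=R^\pi(\mu)$ is finite. Almost surely, some good arm is then pulled infinitely often.

**Step 1: Grouping the good arms.** For $m\ge0$, let $J_m$ be the set of good arms $j$ with $2^{-m-1}<\Pr\{N_j=\infty\}\le2^{-m}$. Then $\sum_m2^{-m}|J_m|\ge1$. Call $m$ *active* if $|J_m|\ge(m+1)^2/24$. Since $\sum_m2^{-m}(m+1)^2=12$, the active indices contribute at least $1/2$ to this sum.

For active $m$, let $s_m$ be the least $s\le\infty$ such that at least half of the arms in $J_m$ have mean at least $2^{-s}$. Then $G_{s_m}\ge|J_m|/2$, and $\mathcal E_{s_m}\ge VG_{s_m}$ gives
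$$\sum_{m\text{ active}}2^{-m}\mathcal E_{s_m}\ge V/4. \tag{EC.2}$$
It remains to bound the left side by $CR$.

By the minimality of $s_m$, the set $J_m'=\{j\in J_m:\mu_j\le2^{1-s_m}\}$ contains at least half of $J_m$. Each of its arms exits every box with probability at least $2^{-m-1}$. Lemma 6 and (EC.1) therefore give
$$u_r(a)\ge c2^{-m}\quad\text{if }m\text{ is active},\ r\le s_m,\text{ and }|\mu_a|\le2^{1-r}. \tag{EC.3}$$

**Step 2: Few scales can be inexpensive.** Fix an active $m$ and an integer $\ell\ge1$, and put $q=2^{-m}$. Let $\mathcal D$ be the set of scales $r\le s_m$ that contain a bad arm $i(r)$ with $\mathbb EN_{i(r)}\le\ell q4^r$. We claim that, for a universal $C_0$,
$$|\mathcal D|\le e^{C_0\ell}. \tag{EC.4}$$

Let $c_1\le1$ be $e^{-6}$ times the constant in (EC.3). Let $d$ be the least positive integer with $80\cdot2^{-d}\ell\le c_1/4$. Put $\lambda=\exp(2^{d+1})\le e^{C\ell}$ and $g_0=\lceil C'\lambda^6\rceil$, where $C'\ge1$ is a universal constant chosen below. We may assume that $|\mathcal D|>g_0$.

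Let $\mathcal D'$ be $\mathcal D$ without its $g_0$ largest elements. Form a pool $\mathcal P$ consisting of $J'_m$ and the arms $i(r)$ with $r\in\mathcal D\setminus\mathcal D'$. Its size satisfies
$$g\ge\max\{(m+1)^2/48,\ g_0\}\ge(m+1)\sqrt{g_0/48}.$$
For $C'$ large enough, this implies
$$2\lambda e^{-2g/\lambda^2}\le c_1q/4. \tag{EC.5}$$

Fix $r\in\mathcal D'$ and write $i=i(r)$. Every $j\in\mathcal P$ satisfies $|\mu_j|\le|\mu_i|\le2^{-r}$, because the bad arms in the pool have larger scales and $r\le s_m-2$. For $j\in\mathcal P$, write $\zeta=\zeta_{j,r+d}$ and define
$$\Lambda_j=\exp\{(\mu_i-\mu_j)S_j(\zeta)-(\mu_i^2-\mu_j^2)\zeta/2\}.$$
These variables are independent, have mean one, and lie in $[0,\lambda]$. Let $Q_j$ have density $\Lambda_j$ with respect to the true law. Under $Q_j$, arm $j$ has drift $\mu_i$ until it leaves box $r+d$.

By (EC.1) and (EC.3), $Q_j\{j\text{ exits box }r\}\ge c_1q$. Let $F$ be the event that $i$ exits box $r+d$. Lemma 6 with $\kappa=1$ gives $Q_j\{j\text{ exits box }r+d\}\le2Q_j(F)$.

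Let $\bar\Lambda$ be the average of the $\Lambda_j$. Hoeffding's inequality, Lemma 7, and (EC.5) yield
$$\frac2g\sum_{j\in\mathcal P}Q_j(F)=2\,\mathbb E[\bar\Lambda\mathbf 1_F]\le4\Pr(F)+2\lambda\Pr\{\bar\Lambda>2\}\le80\cdot2^{-d}\ell q+2\lambda e^{-2g/\lambda^2}\le\frac{c_1q}2 .$$
Thus the $Q_j$-probability that $j$ exits box $r$ but not box $r+d$ is at least $c_1q/2$ on average over the pool. Let $\bar u_r$ be the pool average of $u_r(j)$. Since $\Lambda_j\le\lambda$,
$$\bar u_r-\bar u_{r+d}\ge c_1q/(2\lambda)\qquad\text{for all }r\in\mathcal D'.$$

Let $r_0=\min\mathcal D'$. By telescoping, the left sides sum to at most $d\,\bar u_{r_0}$. Lemmas 6 and 7 give $\bar u_{r_0}\le Cu_{r_0}(i(r_0))\le C\ell q$. Hence $|\mathcal D|\le g_0+Cd\ell\lambda$, which proves (EC.4).

**Step 3: Summing over the scales.** Let $m(r)$ be the least active $m$ with $s_m\ge r$, and put $q_r=2^{-m(r)}$. If no such $m$ exists, put $q_r=0$. By (EC.3) and Lemma 7, every bad arm satisfies
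$$\sum_{r\le r_i}4^rq_r\le C\,\mathbb EN_i. \tag{EC.6}$$
For a scale $r$ that contains a bad arm and has $q_r>0$, let $\ell_r=\min_{i:r_i=r}\mathbb EN_i/(4^rq_r)$. Grouping these scales by $\lfloor\ell_r\rfloor+1$ and applying (EC.4) shows that, for each active $m'$,
$$\sum_{r:\,m(r)=m'}e^{-(C_0+1)(1+\ell_r)}\le\sum_{\ell\ge1}e^{-\ell}\le1 .$$

Fix an active $m$. For each scale $r<s_m$ that contains a bad arm, set
$$x_r=3+(C_0+1)(1+\ell_r)+m-m(r).$$
If $s_m$ is finite, also set $x_{s_m}=2$. Then $\sum_re^{-x_r}\le e^{-2}+e^{-3}/(1-e^{-1})\le1/e$, so (2.1) bounds $\mathcal E_{s_m}$ by $\sum_rh_{s_m,r}x_r$.

Multiply this bound by $2^{-m}$ and sum over active $m$. Every active $m$ with $s_m\ge r$ has $m\ge m(r)$. The contribution of a bad arm $i$ therefore splits as follows.

- The indices with $s_m>r_i$, if there are any, contribute at most $C\Delta_i4^{r_i}q_{r_i}(1+\ell_{r_i})$.
- The indices with $s_m\le r_i$ contribute at most $C\Delta_i\sum_{r\le r_i}4^rq_r$.

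Both amounts are at most $C\Delta_i\mathbb EN_i$, by (EC.6) and the definition of $\ell_r$. The left side of (EC.2) is thus at most $CR$. ∎

## EC.2. Technical Supplement to Section 3

### EC.2.1. Proof of Lemma 1

(a) The upper bound is trivial unless $\Delta_i>2^{2-r}$. In that case, passing stage $r-1$ requires an upward deviation of at least $\Delta_i/2$. This has probability at most $e^{-n_{r-1}\Delta_i^2/8}\le e^{-4^r\Delta_i^2}$.

In a stage $r'<r_i$, abandonment requires a downward deviation of at least $2^{-r'-1}$. This has probability at most $e^{-4x_{r'}}$. These probabilities sum to at most $e^{-3}\sum_{r'}e^{-x_{r'}}\le e^{-4}$.

(b) The preceding sum also bounds the probability that a good arm is abandoned during screening. In stage $r$, this probability is moreover at most $e^{-n_r\mu_i^2/2}\le e^{-4^r\mu_i^2}$. Abandonment during holding requires a downward deviation of at least $\mu_i/2$. By (3.1), its probability is at most $2e^{-6\cdot4^s\mu_i^2}$. Finally, $e^{-4}+2e^{-6}<0.03$.

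(c) For $n>48\cdot4^s$, holding continues beyond $n$ pulls with probability at most $e^{-n4^{-s}/8}$. Summing over $n$ proves the claim. ∎

### EC.2.2. Proof of Lemma 2

For a bad arm $i$ and $r\le s$, the definition of $a_{ir}$ gives $4^ra_{ir}\le C\,4^{r_i\wedge s}\,2^{-|r-(r_i\wedge s)|}$. With $x^*$ from (2.1), set
$$y_r=1+\min_{r':\,h_{s,r'}>0}\{x^*_{r'}+|r-r'|\}.$$
Then $\sum_re^{-y_r}\le e^{-2}(e+1)/(e-1)\le1/e$, so $y$ is a schedule. Moreover,
$$\sum_ry_r4^r\sum_i\Delta_ia_{ir}\le C\sum_{r':\,h_{s,r'}>0}h_{s,r'}\sum_r2^{-|r-r'|}\big(1+x^*_{r'}+|r-r'|\big)\le C\mathcal E_s. \qquad∎$$

## EC.3. Technical Supplement to Section 4

### EC.3.1. Proof of Lemma 3

We first show that
$$\mathcal E_{s'}\le2\cdot4^{s'-s}\mathcal E_s\qquad\text{for }s\le s'<\infty. \tag{EC.7}$$
If $h_{s,s}=0$, then $\mathcal E_{s'}=\mathcal E_s$. Otherwise, take the optimal $x^*$ for $s$, keep its entries for $r<s$, and use $x_s^*+1+s'-r$ for $s\le r\le s'$. The constraint in (2.1) still holds. An arm with $r_i\ge s$ and $r=r_i\wedge s'$ now costs $\Delta_i4^r(x_s^*+1+s'-r)\le2\Delta_i4^{s'}x_s^*$. This proves (EC.7).

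For each finite $s'\ge s$, either $V_{s'}\ge\Gamma/2$ or $W_{s'}\ge\Gamma/2$. Using (EC.7) and $Z_{s'}\le Z_s$, we obtain
$$G_{s'}\le\frac{2\mathcal E_{s'}}\Gamma+\frac{4\cdot4^{s'}Z_{s'}}{\Gamma^2}\le4\cdot4^{s'-s}\Big(\frac{\mathcal E_s}\Gamma+\frac{4^sZ_s}{\Gamma^2}\Big).$$
Now $M_s\le4^s\sum_{s\le s'<\infty}2^{-s'}G_{s'}$. By the last display, the terms with $2^{s'}\le\varepsilon\Gamma$ sum to at most $8\varepsilon(\mathcal E_s+4^sZ_s/\Gamma)$. Since $G_{s'}\le Z_s$, the other terms sum to at most $2\cdot4^sZ_s/(\varepsilon\Gamma)$. ∎

### EC.3.2. Proof of Lemma 4

Generate the arm and rewards of each trial in advance. The *complete* trial is then defined even if the call returns partway through it. We use the following quantities.

- $\nu$ is the expected number of trials started.
- $\rho$ is the sum of the shortfalls over all screening pulls. Note that $\rho\le b^2+1$.
- $P$ is the sum of the means over the screening pulls of good arms in trials that end in abandonment.
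- $\Xi$ is the largest absolute partial sum of the noise in the screening rewards. Doob's inequality gives $\mathbb E\Xi\le Cb$.

Just before the last screening pull of a bad arm, the cumulative screening reward is at least $-\sum_rD_r\ge-b$. All earlier trials have ended in abandonment. Therefore
$$\rho\le1+b+P+\Xi. \tag{EC.8}$$

By (4.1), a trial of a good arm $i$ adds at most $C4^s\mu_i$ to $P$. If $\mu_i\ge2^{-s}$, Lemma 1(b) bounds its expected contribution by
$$C\sum_{r\le s}\bar n_r\mu_ie^{-4^r\mu_i^2}+C4^s\mu_ie^{-4^s\mu_i^2}\le C\sum_{r\le s}2^r(3+s-r)\le C2^s .$$
Hence $\mathbb EP\le C\nu M_s/K$.

We next bound $\nu$ in two ways. First, consider the regret that a complete trial of a bad arm $i$ incurs in stage $r_i\wedge s$. It is at most $C2^s$ by (4.1). By Lemma 1(a) and (2.1), its expectation over the arm and the rewards is at least $\mathcal E_s/K$, for any schedule. Only the last trial can be interrupted, so
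$$\nu\mathcal E_s/K\le\mathbb E\rho+C2^s .$$
Second, a complete trial makes at most $C4^s$ pulls in stage $s$, and at least $4^sZ_s/K$ in expectation. Hence $\nu4^sZ_s/K\le b^2+1+C4^s\le Cb^2$.

Substituting these bounds and Lemma 3 into (EC.8) gives
$$\mathbb E\rho\le Cb+C\varepsilon\,\mathbb E\rho+Cb^2/(\varepsilon\Gamma).$$
A sufficiently small universal $\varepsilon$ yields $\mathbb E\rho\le C(b+b^2/\Gamma)$.

Finally, a bad arm that reaches holding has just received at least $4^s$ screening pulls. By Lemma 1(c), the expected regret from holding is at most $C\,\mathbb E\rho$. ∎

### EC.3.3. Proof of Lemma 5

Call an arm a *target* if its mean is at least $2^{-s}$. The *initial segment* of the call consists of its screening pulls up to and including the first trial of a target, or up to the return if that comes first. The expected number of trials in this segment is at most $K/G_s$. Each arm is therefore drawn at most $1/G_s$ times in expectation.

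For the stage-$r$ pulls in the initial segment, define the following quantities.

- $t_r$ is their number, and $\rho_r$ is the sum of their shortfalls.
- $\Xi_r$ is the largest absolute partial sum of their noise.
- $P_r$ is the sum of the means over the pulls of good arms that are not targets.
- $I_r$ is the largest contribution of one trial to $\rho_r$.
- $U_r$ is the sum of $4^r\Delta_i$ over the trials that enter stage $r$, where $i$ is the arm of the trial.

Take $y$ from Lemma 2 and put $\theta_r=be^{-y_r}$, so that $\sum_r\theta_r\le b/e$. Consider the last trial of the segment that starts with $D_r<\theta_r$. The stage-$r$ regret before that trial is at most $\theta_r+P_r+\Xi_r$. Every later trial has $x_r\le\log(3e)+y_r\le4y_r$. Thus
$$\rho_r\le\theta_r+P_r+\Xi_r+I_r+132\,y_rU_r .$$
Throughout the segment we also have $D_r\le\rho_r+\Xi_r$. It follows that
$$\sum_rD_r\le b/e+X,\qquad\text{where }X=\sum_r(P_r+2\Xi_r+I_r+132\,y_rU_r).$$

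We now bound $\mathbb EX$. Lemma 2 gives $\sum_ry_r\mathbb EU_r\le CV_s\le C\Gamma$. Inequality (4.1) and Lemma 3 with $\varepsilon=1$ give
$$\sum_r\mathbb EP_r\le CM_s/G_s\le C(V_s+W_s^2/\Gamma)\le C\Gamma .$$
By Lemma 1(a), with $\Delta_i^{-2}=\infty$ for good arms,
$$\mathbb Et_r+\mathbb EI_r^2\le\frac1{G_s}\sum_ia_{ir}(\bar n_r+\Delta_i^2\bar n_r^2)\le\frac{C(3+s-r)^2}{G_s}\sum_i\min\{4^r,\Delta_i^{-2}\}.$$
The last sum is at most $4^rZ_s+2^r\sum_{i:r_i<s}\Delta_i^{-1}\le4^rZ_s+4\cdot2^r\mathcal E_s$. Since $V_s$, $W_s$, and $2^s$ are all at most $\Gamma$,
$$\mathbb Et_r+\mathbb EI_r^2\le C(3+s-r)^2\,2^{r-s}\,\Gamma^2 .$$
Doob's inequality gives $\mathbb E\Xi_r\le2\sqrt{\mathbb Et_r}$. Summing over $r$, we conclude that $\mathbb EX\le C\Gamma$ and $\sum_r\mathbb Et_r\le C\Gamma^2$.

A return during the initial segment requires $X>b/2$ or $\sum_rt_r\ge b^2$. By Markov's inequality, this has probability at most $0.07$ when $C_1$ is large enough. A later return requires the first target to be abandoned, which has probability at most $0.03$. ∎

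## EC.4. Technical Supplement to Section 5

### EC.4.1. Proof of Theorem 4

Under a reference law $\Pr_0$, half of the arms are *flat*, with mean $0$, and half are *steep*, with mean $-1$. Set
$$t=\lfloor W^2/100\rfloor,\qquad g=\lceil800AK/W\rceil,\qquad n=\lfloor K/(400g)\rfloor .$$
The hypotheses imply $t\ge W^2/200$, $g\le K/400$, and $n\ge c\min\{K,W/A\}$.

Stop the run when the flat arms have received $t$ pulls in total or the steep arms have received $n$. Let $F$ be the event that the steep arms reach their total first. For the stopped run, the divergence from $\Pr_0$ to a law whose means are shifted by $v_i$ is $\frac12\sum_iv_i^2\,\mathbb E_0N_i$, where $N_i$ counts pulls before the stop.

First, lower every flat mean to $-1/W$ and raise $g$ uniformly chosen steep means to $1$. The average divergence is at most
$$\frac t{2W^2}+2n\cdot\frac{2g}K\le0.015 .$$
On each such instance, the expected regret is at most $AK/g\le W/800$. On $F^c$, the realized regret is at least $t/W\ge W/200$. Hence $F$ has probability at least $3/4$ on each such instance. Pinsker's and Jensen's inequalities give $\Pr_0(F)\ge0.65$.

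Second, starting again from $\Pr_0$, raise $k$ uniformly chosen flat means to $2^{-s}$ and lower the other flat means to $-W^{-2}$. The average divergence is at most
$$\frac t2\Big(4^{-s}\cdot\frac{2k}K+W^{-4}\Big)\le0.01 .$$
The average probability of $F$ is therefore at least $1/2$. By symmetry, all of these instances have the same regret, which is at least $n/2$.

These instances have $G_s=k$ and $Z_s=K/2$. Since $W^{-2}\le4^{-s}$, only $h_{s,0}$ and $h_{s,s}$ can be positive, and $H_s\le K$. Thus $\mathcal E_s\le(1+\log2)K$ and $V_s\le2K/k$. ∎

### EC.4.2. Proof of Theorem 5

Let $L=\lfloor\frac15\log_2K\rfloor$, $\delta=2^{-L}$, and $n=\lfloor\kappa LK\rfloor$, where $\kappa$ is a small universal constant. Consider only the first $n$ pulls, and define $N_a$ and the exits of Section EC.1 for this truncated run.

Under a reference law $\Pr_0$, every mean equals $-\delta$. Let $X_s$ be the number of arms that exit box $s$. Lemma 7 gives $\sum_{s\le L}4^s\mathbb E_0X_s\le27n$. We may therefore fix $s\le L$ with
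$$4^s\,\mathbb E_0X_s\le27\kappa K .$$

Raise each mean to $2^{-s}$ independently with probability $p=100\cdot4^s/K$. Let $F$ be the event that no raised arm exits box $s$. Let $\Lambda_a$ be the likelihood ratio of drift $2^{-s}$ to drift $-\delta$ for the path $S_a$ on $[0,N_a]$. Put
$$Y_a=\Lambda_a\mathbf 1\{a\text{ does not exit box }s\}.$$
Changing measure for each raised set and averaging over these sets gives
$$\Pr(F)=\mathbb E_0\prod_a(1-p+pY_a).$$

By (EC.1), $Y_a\le e^6$. Also, $1-\mathbb E_0Y_a$ is the probability that $a$ exits when it alone is raised. By (EC.1) again, this is at most $e^6\Pr_0\{a\text{ exits box }s\}$. For large $K$ we have $p\le1/2$. Jensen's inequality and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$ then give
$$\log\Pr(F)\ge-e^6p\,\mathbb E_0X_s-e^{12}Kp^2\ge-C\kappa-CK^{-1/5}.$$
Thus $\Pr(F)\ge3/4$ when $\kappa$ is small and $K$ is large.

By Chebyshev's inequality, the number of raised arms lies in $[50\cdot4^s,150\cdot4^s]$ with probability at least $0.96$. Some fixed raised set with size in this range therefore gives $F$ probability at least $1/2$. Let $\mu$ be the corresponding instance.

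On $F$, the raised arms receive at most $150\cdot16^s\le150K^{4/5}\le n/2$ of the first $n$ pulls. Hence $R^\pi(\mu)\ge\delta n/4\ge c\,\delta K\log K$.

On the other hand, $\mathcal E_s\le4^s\delta K$ and $G_s\ge4^s$. Therefore $V_s\le\delta K$ and $K^{3/10}W_s\le K^{4/5}\le\delta K$. This proves the theorem. ∎
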